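# Learning the Projections Does Not Shorten the Code: Exact Worst-Case Lengths for Near Neighbor Shortlisting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many similarity search systems keep a few quantized linear projections of each vector in memory and use them to select a shortlist for exact comparison. The projections may be random, or they may be learned from the database. We ask how many projections learning can save in the worst case, and show that to first order it saves none. For every fixed number of quantization levels, we determine how many projections are needed to shortlist a near neighbor, including the leading constant. The lower bound allows any learned matrix and thresholds, any query procedure, and $o(\log n)$ extra bits per point. A Gaussian matrix attains it with $O(\sqrt{\log n})$ extra bits per point. Our analysis also shows that the code length of Compact Projection on weakly separable data is optimal, up to an absolute constant, among all codes formed by one common set of hyperplanes.

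## 1. Introduction

A large collection of image descriptors rarely fits in main memory, so it is commonly searched in two stages. Short codes select a list of candidates, and only the candidates are compared with the query in the original space. The memory cost of the system is governed by the code length.

Many of these codes are obtained by applying a matrix to each vector and quantizing the coordinates of the result. The matrix is random in hyperplane hashing [4] and is the identity in the vector approximation file [20]. In binary hash coding [19] and iterative quantization [7], it is fitted to the data.

Min et al. [14] analyzed the random choice, under the name Compact Projection. Suppose that every cap of angular radius $\Delta$ contains $O(n^l)$ of the $n$ database points. They showed that
$$O\!\left(\frac{\log n}{(1-1/c)^2\,\Delta}\right)$$
sign bits suffice to place a $c$-approximate nearest neighbor on a list of $O(n^l)$ candidates. In their experiments, these random bits also outperformed the learned bits of [19].

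The factor $1/\Delta$ looks like a weakness of randomness. A random hyperplane usually misses a small cluster, whereas a learned one can be aimed at it. Learned hyperplanes might also be arranged to say more jointly than they do separately. This suggests a question: *can a matrix fitted to the database give the same guarantee with fewer projections?*

In this paper, we show that for search at a given pair of near and far radii, it cannot even improve the leading constant. The number of projections needed is asymptotically $(1-l)\ln n/J$, where $J$ is a conditional mutual information involving only three Gaussian variables. We prove the lower bound for all learned matrices, and attain it on every database with a Gaussian matrix. The matching scheme does adapt to the data, but only in how it scores the codes.

## 2. Problem Statement and Algorithm

The database $X=\boldsymbol x_1,\dots,\boldsymbol x_n$ and the query $\boldsymbol q$ are unit vectors in $\mathbb R^d$, and distance is measured by angle. We fix $l\in(0,1)$, an integer $N\ge2$ and angles $0<\alpha<\Delta$. We let $n\to\infty$ with
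$$\mathcal T=\Theta(n^l),\qquad d/\ln n\to\infty,\qquad d=n^{o(1)}.$$
Information is measured in nats. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Problem 1 ($(\alpha,\Delta)$-shortlisting).** *Given any $X$, build an index from which, for any $\boldsymbol q$, a list of $O(\mathcal T)$ point indices is computed without access to $X$. If some point is within angle $\alpha$ of $\boldsymbol q$, then with probability at least $1-\delta$ the list must contain a point within angle $\Delta$.*

A *quantizer* $Q$ splits the real line into at most $N$ intervals and reports which one contains its input. We identify it with its thresholds $-\infty\le\tau_1\le\dots\le\tau_{N-1}\le\infty$, so the quantizers form a compact space.

**Definition 1 (Projection index).** *A projection index of length $k$ consists of:*

- *a model string $\mathsf M$ of $o(n)$ bits which, together with shared randomness, determines vectors $\boldsymbol r_1,\dots,\boldsymbol r_k$ and quantizers $Q_1,\dots,Q_k$;*
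- *the codes $\boldsymbol y_i=(Q_j(\boldsymbol r_j\cdot\boldsymbol x_i))_{j\le k}$, for $i=1,\dots,n$;*
- *a side string $\mathsf S$ of $o(n\log n)$ bits.*

*Both strings may depend arbitrarily on $X$ and the shared randomness. The query procedure is unrestricted. The index is* Gaussian *if $\mathsf M$ is empty and the $\boldsymbol r_j$ are independent standard normal vectors.*

For logarithmic $k$, the model string has room for a learned matrix at very high precision. The side string can hold cluster centers, a learned scoring rule, or small corrections for each point.

To see what one projection is worth, consider a point $\boldsymbol x$ in a large cluster with center $\boldsymbol o$. The center is cheap to store. A projection of $\boldsymbol x$ therefore helps only through what it says about the query beyond what $\boldsymbol o$ already says.

Call $\Gamma=(a,b,s)$ a *type* if there are unit vectors with $\boldsymbol o\cdot\boldsymbol x=a$, $\boldsymbol o\cdot\boldsymbol q=b$ and $\boldsymbol x\cdot\boldsymbol q=s$. For a standard normal $\boldsymbol r$, put
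$$(U,V,W)=(\boldsymbol r\cdot\boldsymbol o,\ \boldsymbol r\cdot\boldsymbol q,\ \boldsymbol r\cdot\boldsymbol x),\qquad I(Q,\Gamma)=I\big(Q(W);V\mid U\big).$$
A cluster point whose offset from the center is unrelated to the query has inner product $ab$ with the query. The relevant types are those in which $\boldsymbol x$ is near and such points are far:
$$\mathcal C(\alpha,\Delta)=\{\Gamma:\ s\ge\cos\alpha,\ ab\le\cos\Delta\}.$$

**Definition 2 (Rate).** *With $\nu$ ranging over distributions on quantizers, let*
$$J_N(\alpha,\Delta)=\max_\nu\ \min_{\Gamma\in\mathcal C(\alpha,\Delta)}\ \mathbb E_{Q\sim\nu}\,I(Q,\Gamma).$$

The information can be written with one-dimensional integrals. For independent standard normal $G,G'$, let $h_Q(\lambda)=H\big(Q(\sqrt{1-\lambda^2}\,G+\lambda G')\mid G\big)$. If $s>ab$, then $|a|,|b|<1$ and
$$I(Q,\Gamma)=h_Q(\sigma)-h_Q(\sigma'),\qquad \sigma^2=1-a^2,\qquad \sigma'^2=\sigma^2-\frac{(s-ab)^2}{1-b^2}.\tag{1}$$
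Here $\sigma^2$ and $\sigma'^2$ are the variances of $W$ given $U$ and given $(U,V)$. By dominated convergence, (1) is jointly continuous in $Q$ and $\Gamma$.

We now describe the Gaussian index. Take any $\nu$ and any $J\in(0,\ln N]$ such that $\mathbb E_\nu I(Q,\Gamma)\ge J$ on $\mathcal C(\alpha,\Delta)$, and fix $\xi\in(0,J/4)$. Let $\mathbb E_\Gamma$ denote expectation over $(Q,Q(W),U,V)$, with $Q\sim\nu$ drawn independently. The following lemma supplies the scoring functions.

**Lemma 1.** *There are $\eta\in(0,1)$, a finite set $\mathcal F$ of bounded functions, and subsets $\mathcal F(\hat a,b)\subseteq\mathcal F$ such that, for every type $\Gamma=(a,b,s)$ and every $\hat a$ with $|\hat a-a|\le\eta$:*

1. *if $s\ge\cos\alpha-\eta$ and $\hat ab\le\cos\Delta+3\eta$, then $\mathbb E_\Gamma f\ge J-\xi$ for some $f\in\mathcal F(\hat a,b)$;*
2. *if $|s-ab|\le\eta$, then $\mathbb E_\Gamma e^{f}\le e^{\xi}$ for all $f\in\mathcal F(\hat a,b)$.*

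The code consists of $K$ blocks of $\kappa$ projections, where
$$\kappa=\lceil\sqrt{\ln n}\,\rceil,\qquad K=\left\lceil\frac{(1-l+\xi)\ln n}{\kappa(J-4\xi)}\right\rceil.$$
Fix a Euclidean $\eta$-net $\mathcal N$ of the sphere with at most $(3/\eta)^d$ elements. Each $\boldsymbol q\in\mathcal N$ has a set $A(\boldsymbol q)$ of remaining candidates.

Each point has a unit *anchor* $\boldsymbol o_i$, which plays the role of its cluster center. Write $a_i=\boldsymbol o_i\cdot\boldsymbol x_i$, and let $\hat a_i$ be the nearest multiple of $\eta$. For a given $\boldsymbol q$, write $b_i=\boldsymbol o_i\cdot\boldsymbol q$. Point $i$ *passes* a block for $\boldsymbol q$ if $\hat a_ib_i>\cos\Delta+3\eta$, or if some $f\in\mathcal F(\hat a_i,b_i)$ satisfies
$$\sum_{j\in\text{block}}f\big(Q_j,\ \boldsymbol y_i(j),\ \boldsymbol r_j\cdot\boldsymbol o_i,\ \boldsymbol r_j\cdot\boldsymbol q\big)\ge\kappa(J-2\xi).\tag{2}$$

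This test is effective when the anchor predicts the point's inner product with the query. The candidates for which it does not are
$$D(\boldsymbol q)=\{i\in A(\boldsymbol q):\ |\boldsymbol x_i\cdot\boldsymbol q-a_ib_i|>\eta\}.$$
Before each block, the encoder moves anchors until all these sets are small. Ties are broken in a fixed order.

---

**Algorithm 1** Index Generation

1. Draw $k=\kappa K$ independent pairs $\boldsymbol r_j\sim N(0,I_d)$, $Q_j\sim\nu$, and compute the codes.
2. Set every anchor to the first coordinate vector, and write every $\hat a_i$ to $\mathsf S$. Set every $A(\boldsymbol q)=\{1,\dots,n\}$.
3. **For** $t=1,\dots,K$:
   - **While** some $\boldsymbol q\in\mathcal N$ has $|D(\boldsymbol q)|\ge\max\{N^{-\kappa}|A(\boldsymbol q)|,\sqrt{\mathcal T}\}$:
     - Write $t$, $\boldsymbol q$ and $D(\boldsymbol q)$ to $\mathsf S$, encoding the last as a subset of $A(\boldsymbol q)$.
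     - For each $i\in D(\boldsymbol q)$, let $\boldsymbol e_i$ be the unit vector along $\boldsymbol q-b_i\boldsymbol o_i$. Replace $\boldsymbol o_i$ by $\cos(u\eta)\boldsymbol o_i+\sin(u\eta)\boldsymbol e_i$, choosing $u\in\{0,\dots,\lceil2\pi/\eta\rceil\}$ to maximize the new $a_i$. Write $u$ and the new $\hat a_i$.
   - For every $\boldsymbol q\in\mathcal N$, delete from $A(\boldsymbol q)$ the points that do not pass block $t$.

---

**Algorithm 2** Query Procedure

1. Round $\boldsymbol q$ to its nearest point $\bar{\boldsymbol q}\in\mathcal N$.
2. Replay Algorithm 1 from $\mathsf S$ and the codes. Let $A_t$ be the set $A(\bar{\boldsymbol q})$ after block $t$.
3. List $\kappa$ independent uniform samples from each nonempty $A_t$. If $|A_K|\le2\mathcal T$, also list all of $A_K$.

---

The replay is possible because the passing rule uses $\boldsymbol x_i$ only through $\boldsymbol y_i$, $\boldsymbol o_i$ and $\hat a_i$.

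## 3. Correctness and Optimality

Proofs not given in the text are in the appendix. The algorithms have the following guarantee on every database.

**Proposition 1.** *Let $0<\alpha<\Delta\le\pi$. Algorithm 1 terminates and writes $O(n\sqrt{\log n})$ bits to $\mathsf S$. Suppose $\boldsymbol x^*\in X$ is within angle $\alpha$ of $\boldsymbol q$. With probability $1-o(1)$, Algorithm 2 lists a point within angle $\Delta$ of $\boldsymbol q$. If there are at most $\mathcal T$ such points, then with probability $1-o(1)$ it lists $\boldsymbol x^*$ itself.*

For the lower bound, we must rule out that dependent projections carry more information jointly than separately. The tool for this is the following inequality.

**Lemma 2.** *Let $\boldsymbol w,\boldsymbol v$ be jointly Gaussian standard normal vectors with cross-covariance $\rho I_d$, where $0\le\rho<1$. For any vectors $\boldsymbol r_j$ and quantizers $Q_j$, the symbols $Y_j=Q_j(\boldsymbol r_j\cdot\boldsymbol w)$ satisfy*
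$$I(Y_1,\dots,Y_k;\boldsymbol v)\le\sum_j I(Y_j;\boldsymbol v).$$

Our main result identifies the optimal length.

**Theorem 1.** *Let $0<\alpha<\Delta<\pi/2$, and put*
$$k^*=\frac{(1-l)\ln n}{J_N(\alpha,\Delta)}.$$

1. *For every fixed $\epsilon>0$ and large $n$, a Gaussian index of length at most $(1+\epsilon)k^*$ solves Problem 1 with $\delta=o(1)$. Its side string has $O(n\sqrt{\log n})$ bits.*
2. *Every projection index that solves Problem 1 has length at least $(1-\delta-o(1))k^*$.*

For binary codes, the maximization over quantizers can be carried out. Let $\operatorname{sgn}$ be the two-level quantizer with threshold zero, and put
$$h=h_{\operatorname{sgn}},\qquad \psi(t)=\frac{\varphi(t)^2}{\Phi(t)\Phi(-t)},\qquad \gamma=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\psi(t)\,dt\approx0.72.$$

**Lemma 3.** *The derivative $h'$ is continuous and positive on $[0,1]$, and $h'(0)=\gamma$. For every type with $s>ab$, the quantizer $\operatorname{sgn}$ maximizes $I(Q,\Gamma)$ among two-level quantizers. Thus*
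$$J_2(\alpha,\Delta)=\min_{\mathcal C(\alpha,\Delta)}\big[h(\sigma)-h(\sigma')\big].$$
*For $0<\alpha<\Delta\le\pi$ this is at least $(\Delta-\alpha)^2/(2\pi\Delta)$, an empty minimum being infinite. For $\Delta<\pi/2$ it is at most an absolute constant times $(\Delta-\alpha)^2/\Delta$.*

So the bits generated by Compact Projection are already asymptotically optimal for Problem 1. Only their scoring needs to change.

Following [14], call $X$ *$\Delta$-weakly separable* if every cap of radius $\Delta$ contains at most $\mathcal T$ points. A *$c$-approximate nearest neighbor* is a point whose angle to the query is at most $c$ times the smallest one.

**Corollary 1.** *Let $N=2$, $c>1$ and $0<\Delta<\pi/2$. Put $\rho=1-c^{-2}$ and*
$$J^-=\inf_{\Delta\le\theta\le\pi}J_2(\theta/c,\theta),\qquad J^+=h(\sin\Delta)-h\big(\sqrt{1-\rho^2}\,\sin\Delta\big).$$
*Consider the task of listing $O(\mathcal T)$ points, among them a $c$-approximate nearest neighbor, on any $\Delta$-weakly separable database.*

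- *For every fixed $\epsilon>0$, a Gaussian index with $(1+\epsilon)(1-l)\ln n/J^-$ sign bits succeeds with probability $1-o(1)$.*
- *Every projection index with failure probability at most $\delta$ needs $(1-\delta-o(1))(1-l)\ln n/J^+$ bits.*
- *Both $J^-$ and $J^+$ are within absolute constant factors of $(1-1/c)^2\Delta$.*

## 4. Comparison with Previous Results

To our knowledge, neither the leading constant in Theorem 1 nor a lower bound matching [14] for learned hyperplanes was previously known.

**Random projections.** Compact Projection ranks codes by Hamming distance. Later work improves the estimate of a single angle by leaving the query unquantized [12], using more levels [13], or storing correction factors [6]. Those analyses treat one pair of vectors at a time. Rule (2) also uses what the rest of the database reveals about a point, and Theorem 1 shows that no other scoring rule has a better worst-case rate.

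**General sketches.** Yi, Caramanis and Price [21] prove lower bounds for binary embeddings with additive distortion. Indyk and Wagner [10] answer $(1+\epsilon)$-approximate queries from $O(\epsilon^{-2}\log n\log(1/\epsilon))$ bits per point when coordinates have logarithmic precision. Their bound has no factor $1/\Delta$. That factor therefore cannot follow from a lower bound for general sketches. Corollary 1 shows that it is the cost of using one set of hyperplanes for all points.

**Data-dependent hashing.** Andoni and Razenshteyn [2] and Andoni et al. [1] improve on oblivious hashing by recentering dense clusters until the data look random. Our anchor updates borrow that idea. The stopping argument is the energy increment familiar from weak regularity [5] and multicalibration [9]. In [1, 2], recentering changes the partitions. Here the partitions stay fixed, and an update is cheap because it is described relative to a candidate set that the query procedure can reconstruct.

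**Identification from compressed data.** Tuncel [17] determines storage rates for random databases with unrestricted encoders. The last step of our lower bound is a standard converse of that kind. Papageorgiou et al. [15] study how many hyperplanes distinguish Gaussian class centers. Theorem 1 instead concerns worst-case databases.

**Gaussian inequalities.** Kindler, O'Donnell and Witmer [11] show that a halfspace is the most informative single bit of a given mean. Shevchenko et al. [16] show that orthogonal rows are optimal for encoding isotropic Gaussian data when $k\le d$ and the decoder is linear. Lemma 2 belongs to this circle of ideas. We prove it in full as a tool and claim no priority for it. The proof uses the moment bound of Bubeck and Eldan [3] and an identity of the type studied in [8].

## 5. Code Lengths at Small Angles

The code is longest when $\Delta$ is small. In that regime the rate has a closed form.

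**Proposition 2.** *Fix $c>1$, and let $t\in(0,1)$ be the unique solution of*
$$\frac{2\sqrt t\,(2-t)}{3-t}=1-\frac1{c^2}.$$
*As $\Delta\to0$,*
$$J_2(\Delta/c,\Delta)\sim J^-\sim\frac{\gamma\,t}{\sqrt{3-t}}\,\Delta,\qquad J^+\sim\gamma\big(1-\sqrt{1-\rho^2}\big)\Delta.$$

Table 1 evaluates these formulas. If we then let $c\to1$, the optimal length for Problem 1 becomes approximately
$$1.07\cdot\frac{(1-l)\ln n}{(1-1/c)^2\,\Delta}.$$
The corresponding coefficient in [14] is $16\pi$. That coefficient was not optimized, and it applies to a much faster query procedure.

| $c$ | Bound of [14] | Exact for Problem 1, and sufficient in Corollary 1 | Necessary in Corollary 1 |
|---|---|---|---|
| 1.5 | 452 | 12.5 | 8.2 |
| 2 | 201 | 6.2 | 4.1 |
| $\to\infty$ | 50 | 2.0 | 1.4 |

Table 1. Number of sign bits, in units of $(1-l)\ln n/\Delta$, as $\delta,\Delta\to0$.

## 6. Discussion

We have found the number of quantized projections needed for shortlisting, and shown that a random matrix needs no more than a learned one. This is a worst-case statement, and learning can still help on particular databases. It also concerns memory only: Algorithm 1 searches a net of size exponential in $d$.

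Two questions remain open. Under global weak separability, Corollary 1 determines the order of the length but leaves a constant-factor gap. Our lower bound also relies on quantizing each projection into intervals, and it would be interesting to extend it to product quantizers.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[2] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[3] S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587.

[4] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[5] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[6] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. In *SIGMOD*, 2024.

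[7] Y. Gong and S. Lazebnik. Iterative quantization: A Procrustean approach to learning binary codes. In *CVPR*, 2011.

[8] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

[9] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[10] P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. In *COLT*, 2018.

[11] G. Kindler, R. O'Donnell, and D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167.

[12] P. Li. Sign-full random projections. arXiv:1805.00533.

[13] P. Li, M. Mitzenmacher, and A. Shrivastava. Coding for random projections. arXiv:1308.2218.

[14] K. Min, L. Yang, J. Wright, L. Wu, X.-S. Hua, and Y. Ma. Compact projection: Simple and efficient near neighbor search with practical memory requirements. In *CVPR*, 2010.

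[15] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi, and P. Parag. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334.

[16] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.

[17] E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory*, 55(5), 2009.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] B. Wang, Z. Li, M. Li, and W.-Y. Ma. Large-scale duplicate detection for web image search. In *ICME*, 2006.

[20] R. Weber, H.-J. Schek, and S. Blott. A quantitative analysis and performance study for similarity-search methods in high-dimensional spaces. In *VLDB*, 1998.

[21] X. Yi, C. Caramanis, and E. Price. Binary embedding: Fundamental limits and fast algorithm. arXiv:1502.05746.

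## Appendix: Proofs and Derivations

### Proof of Lemma 1

Let $P_\Gamma$ be the law of $(Q,Q(W),U,V)$. It is weakly continuous in $\Gamma$, because $W$ is standard normal and almost surely avoids the thresholds.

For $\Gamma_0=(a_0,b_0,s_0)\in\mathcal C$, let $\Gamma_0^\circ=(a_0,b_0,a_0b_0)$. This type keeps the laws of $(U,W)$ and $(U,V)$, and makes $V$ and $W$ independent given $U$. Hence
$$\mathrm{KL}(P_{\Gamma_0}\|P_{\Gamma_0^\circ})=\mathbb E_\nu I(Q,\Gamma_0)\ge J.$$
The Donsker–Varadhan formula states that $\mathrm{KL}(P\|P')$ is the supremum of $\mathbb E_Pf-\ln\mathbb E_{P'}e^f$ over bounded continuous $f$. So some bounded continuous $f_0$ has $\mathbb E_{\Gamma_0}f_0>J-\xi$ and $\mathbb E_{\Gamma_0^\circ}e^{f_0}=1$.

Use the maximum norm on types. Choose $\eta_0>0$ so that $\mathbb E_\Gamma f_0\ge J-\xi$ within distance $\eta_0$ of $\Gamma_0$, and $\mathbb E_\Gamma e^{f_0}\le e^\xi$ within distance $5\eta_0$ of $\Gamma_0^\circ$.

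Finitely many of the open balls with center $\Gamma_0$ and radius $\eta_0$ cover $\mathcal C$. Let $\mathcal F$ consist of their functions. By compactness, for small $\eta$ these balls also cover all types with $s\ge\cos\alpha-\eta$ and $ab\le\cos\Delta+4\eta$. Take such an $\eta$, smaller than all the radii, and put $f_0$ in $\mathcal F(\hat a,b)$ when $|\hat a-a_0|\le2\eta_0$ and $|b-b_0|\le\eta_0$.

In case 1, $\Gamma$ lies in one of the balls, and that ball's function belongs to $\mathcal F(\hat a,b)$. In case 2, each $f_0\in\mathcal F(\hat a,b)$ has $|a-a_0|\le3\eta_0$, $|b-b_0|\le\eta_0$ and $|s-a_0b_0|\le5\eta_0$. ∎

### Proof of Proposition 1

*Size of the side string.* If $i\in D(\boldsymbol q)$, then
$$\eta<|\boldsymbol x_i\cdot\boldsymbol q-a_ib_i|=\sqrt{1-b_i^2}\;|\boldsymbol x_i\cdot\boldsymbol e_i|.$$
In particular $\boldsymbol e_i$ is well defined, and the projection of $\boldsymbol x_i$ onto the plane of $\boldsymbol o_i$ and $\boldsymbol e_i$ has squared length more than $a_i^2+\eta^2$. The new anchor is within angle $\eta/2$ of this projection. Thus $a_i^2$ grows by at least $\eta^2-\eta^2/4$, and each point is updated at most $2/\eta^2$ times.

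Consider one iteration of the while loop, with sets $D\subseteq A$. Since $|D|\ge N^{-\kappa}|A|$,
$$\log_2\binom{|A|}{|D|}\le|D|\log_2(eN^\kappa)=O(\kappa|D|).$$
The rest of the record, including $|D|$, takes $O(d+\log n+|D|)$ bits. This is $O(|D|)$ because $|D|\ge\sqrt{\mathcal T}$. The sizes $|D|$ sum to at most $2n/\eta^2$, so the total is $O(n\kappa)$.

*The near point survives.* The anchors and candidate sets used for block $t$ depend only on $X$ and the earlier blocks. Condition on those blocks. For point $i$ and query $\bar{\boldsymbol q}$, the arguments of $f$ in (2) are then independent samples from $P_\Gamma$, where $\Gamma=(a_i,b_i,\boldsymbol x_i\cdot\bar{\boldsymbol q})$.

We have $\boldsymbol x^*\cdot\bar{\boldsymbol q}\ge\cos\alpha-\eta$. So $\boldsymbol x^*$ either passes automatically or, by Lemma 1(1) and Hoeffding's inequality, passes with probability $1-e^{-\Omega(\kappa)}$. Since $K=O(\kappa)$, it belongs to every $A_t$ with probability $1-o(1)$.

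*Far points are removed.* Call $i$ far if its angle to $\boldsymbol q$ exceeds $\Delta$, so that $\boldsymbol x_i\cdot\bar{\boldsymbol q}\le\cos\Delta+\eta$. A far candidate outside $D(\bar{\boldsymbol q})$ has $\hat a_ib_i\le\cos\Delta+3\eta$ and does not pass automatically. By Lemma 1(2) and Markov's inequality, it passes with probability at most $|\mathcal F|e^{-\kappa(J-3\xi)}$.

Apply Markov's inequality again, to the number of such points that pass, and use the stopping condition of the while loop. With probability at least $1-K/\kappa^2=1-o(1)$, for every $t$ the number of far points in $A_t$ is at most
$$\Big(\kappa^2|\mathcal F|e^{-\kappa(J-3\xi)}+N^{-\kappa}\Big)|A_{t-1}|+\sqrt{\mathcal T}\ \le\ \frac\lambda2|A_{t-1}|+\sqrt{\mathcal T}.\tag{3}$$
Here $|A_0|=n$ and $\lambda=e^{-\kappa(J-4\xi)}$, and the last inequality holds for large $n$ because $J\le\ln N$. Note that $\lambda=o(1)$ and $n\lambda^K\le n^{l-\xi}$.

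*The shortlist.* If at most half of some $A_t$ is far, its samples include a point within angle $\Delta$ with probability at least $1-2^{-\kappa}$. Otherwise, (3) gives $|A_t|\le\lambda|A_{t-1}|+2\sqrt{\mathcal T}$ for all $t$. Then $|A_K|=o(\mathcal T)$, and $\boldsymbol x^*$ is listed.

Finally, if at most $\mathcal T$ points are not far, (3) gives $|A_t|\le\lambda|A_{t-1}|+\sqrt{\mathcal T}+\mathcal T$. Then $|A_K|\le(1+o(1))\mathcal T$, and again $\boldsymbol x^*$ is listed. ∎

### Proof of Lemma 2

We use the following published bound.

**Lemma 4 ([3, Lemma 2]).** *A centered real random variable $Z$ with a log-concave density satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$.*

It yields a one-dimensional inequality.

**Lemma 5.** *Let $Z$ be a standard normal variable conditioned on an interval with finite left endpoint $\tau$. Let $L_y$ be finitely many positive, continuous, log-concave functions with sum $1$, and let $m_y=\mathbb E[ZL_y(Z)]/\mathbb E L_y(Z)$. Then*
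$$\sum_yL_y(\tau)\,m_y\le\mathbb EZ.$$
*At a finite right endpoint the inequality is reversed.*

*Proof.* Translate so that $\tau=0$. The function $M(u)=\mathbb Ee^{uZ}$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define $F$ by $F(M(u))=M'(u)/M(u)$.

We first show that $F$ is concave. Let $\mu>0$, $v$ and $\mu_3$ be the mean, variance and third central moment of the law of $Z$ tilted by $e^{uZ}$. This law is log-concave, and $F'(M(u))=v/(M(u)\mu)$. By Lemma 4,
$$\frac{d}{du}\ln F'(M(u))=\frac{\mu_3}{v}-\mu-\frac v\mu\le2\sqrt v-\mu-\frac v\mu\le0.$$

Now fix $y$, put $z_y=\mathbb EL_y(Z)/L_y(0)$, and choose $u$ with $M(u)=z_y$. The function $\ln(L_y(z)/L_y(0))-uz$ is concave and vanishes at $0$. So $g(z)=L_y(z)/L_y(0)-e^{uz}$ is nonnegative up to some point of $[0,\infty]$ and nonpositive afterwards. Since $\mathbb Eg(Z)=0$, this gives $\mathbb E[Zg(Z)]\le0$, that is, $m_y\le F(z_y)$.

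By Jensen's inequality,
$$\sum_yL_y(0)m_y\le F\Big(\sum_yL_y(0)z_y\Big)=F(1)=\mathbb EZ.$$
Reflection gives the statement for a right endpoint. ∎

For a finitely valued function $Y$ of a standard normal $\boldsymbol w$, let $\mathcal V(Y)=\mathbb E\|\mathbb E[\boldsymbol w\mid Y]\|^2$. We claim that the code $Y=(Y_1,\dots,Y_k)$ satisfies
$$\mathcal V(Y)\le\sum_j\mathcal V(Y_j).\tag{4}$$

Discard zero rows and empty intervals, and rescale so that $\|\boldsymbol r_j\|=1$. Adding unused coordinates changes neither side of (4). Both sides are continuous in the $\boldsymbol r_j$: a cell $C$ contributes $\|\mathbb E[\boldsymbol w1_C]\|^2/\mathbb P(C)\le\mathbb E[\|\boldsymbol w\|^21_C]$, which vanishes with $\mathbb P(C)$. We may therefore assume that the $\boldsymbol r_j$ are linearly independent.

For a value $y$ of the symbols other than $Y_j$, let $L_{j,y}(z)$ be its probability given $\boldsymbol r_j\cdot\boldsymbol w=z$. These functions are positive and continuous by linear independence, and they sum to $1$ over $y$. They are log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave.

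Consider a cell $C$ whose $j$th interval is $(\tau_j^-,\tau_j^+)$ and whose symbols other than the $j$th are $y_{-j}$. Gaussian integration by parts gives
$$\mathbb E[\boldsymbol w1_C]=\sum_j\boldsymbol r_j\Big[\varphi(\tau_j^-)L_{j,y_{-j}}(\tau_j^-)-\varphi(\tau_j^+)L_{j,y_{-j}}(\tau_j^+)\Big],$$
where infinite endpoints contribute zero. Take the inner product with $\mathbb E[\boldsymbol w\mid C]$ and sum over cells:
$$\mathcal V(Y)=\sum_j\ \sum_{(\tau^-,\tau^+)}\ \sum_y\Big[\varphi(\tau^-)L_{j,y}(\tau^-)-\varphi(\tau^+)L_{j,y}(\tau^+)\Big]m_y.$$
The middle sum is over the intervals of $Q_j$, and $m_y$ is the mean of $\boldsymbol r_j\cdot\boldsymbol w$ given that interval and $y$.

Let the interval have probability $p$ and conditional mean $m$. By Lemma 5, the innermost sum is at most $(\varphi(\tau^-)-\varphi(\tau^+))m=pm^2$. Summing over the intervals gives $\mathcal V(Y_j)$, which proves (4).

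To pass to information, let $\boldsymbol B_t$ be standard Brownian motion. Take $\boldsymbol w=\boldsymbol B_1$, so that observing $\boldsymbol v$ is equivalent to observing $\boldsymbol B_{\rho^2}$. Write $Y^{t,\boldsymbol u}(\boldsymbol g)=Y(\boldsymbol u+\sqrt{1-t}\,\boldsymbol g)$, and let $p_y(t,\boldsymbol u)$ be the probability that this equals $y$ for standard normal $\boldsymbol g$. Differentiating the Gaussian density gives
$$\sum_y\frac{\|\nabla p_y(t,\boldsymbol u)\|^2}{p_y(t,\boldsymbol u)}=\frac{\mathcal V(Y^{t,\boldsymbol u})}{1-t}\le\frac d{1-t}.$$
Each $p_y(t,\boldsymbol B_t)$ is a martingale. Itô's formula for the bounded process $\sum_yp_y\ln p_y$ therefore gives
$$I(Y;\boldsymbol B_{\rho^2})=\int_0^{\rho^2}\frac{\mathbb E\,\mathcal V(Y^{t,\boldsymbol B_t})}{2(1-t)}\,dt.\tag{5}$$
The same identity holds for each $Y_j$. Since $Y^{t,\boldsymbol u}$ is again a code of quantized projections, applying (4) inside the integral proves the lemma. ∎

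### Proof of Theorem 1

Lemma 3, proved independently below, gives $J_N\ge J_2>0$ and shows that $\mathcal C$ is nonempty, so $J_N\le\ln N$. Part 1 follows from Proposition 1, with an optimal $\nu$, $J=J_N$ and small $\xi$.

For part 2 we construct a database with too many clusters for any projection to favor them all.

*The database.* Fix types $\Gamma_1,\dots,\Gamma_p$ with $s>ab$ and positive definite Gram matrices. For each type, choose $d^2$ centers in $\mathbb R^d$ so that:

- every center has $\|\boldsymbol o\|^2=(1+o(1))d$, and any two distinct centers have inner product $o(d)$;
- for each type, the empirical distribution function of $\boldsymbol r\cdot\boldsymbol o$ is within $o(1)$ of $\Phi$, uniformly over unit vectors $\boldsymbol r$.

Independent standard normal centers have both properties with high probability. The second follows from the Vapnik–Chervonenkis bound [18]: with $d^2$ samples, the expected uniform error over halfspaces is $O(\sqrt{d/d^2})$. From now on the centers are fixed.

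Divide the $n$ indices as evenly as possible among the $pd^2$ centers. For an index $i$ with center $\boldsymbol o$ and type $(a,b,s)$, put
$$\boldsymbol z_i=a\boldsymbol o+\sqrt{1-a^2}\,\boldsymbol w_i,\qquad \boldsymbol z_i'=b\boldsymbol o+\sqrt{1-b^2}\,\boldsymbol v_i.$$
Here $\boldsymbol w_i,\boldsymbol v_i$ are standard normal vectors with correlation $(s-ab)/\sqrt{(1-a^2)(1-b^2)}$, and the pairs are independent over $i$. Let $\boldsymbol x_i$ and $\boldsymbol q_i$ be the unit vectors along $\boldsymbol z_i$ and $\boldsymbol z_i'$.

Since $d/\ln n\to\infty$, with probability $1-o(1)$ the following holds for all $i,i'$:
$$\boldsymbol x_{i'}\cdot\boldsymbol q_i=o(1)+\begin{cases}s&\text{if }i'=i,\\ ab&\text{if }i'\ne i\text{ has the same center},\\0&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 6.** *Let $\bar J=\max_Q\frac1p\sum_{t=1}^pI(Q,\Gamma_t)$. Suppose a projection index lists $i$ on query $\boldsymbol q_i$ with probability at least $1-\delta-o(1)$, averaged over $i$ and the database. Then*
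$$k\ge(1-\delta-o(1))(1-l)\ln n/\bar J.$$

*Proof.* Let $\omega$ contain all the randomness of the scheme. Steps 1 and 2 hold uniformly for each fixed $\omega$.

**Step 1: a fixed model.** Fix the rows and quantizers, and rescale so that $\|\boldsymbol r_j\|=1$ and $\boldsymbol y_i(j)=Q_j(\sqrt d\,\boldsymbol r_j\cdot\boldsymbol x_i)$. A zero row is treated as a constant quantizer. Let $\tilde{\boldsymbol y}_i(j)=Q_j(\boldsymbol r_j\cdot\boldsymbol z_i)$. Lemma 2 gives
$$I(\boldsymbol y_i;\boldsymbol v_i)\le\sum_jI\big(\tilde{\boldsymbol y}_i(j);\boldsymbol v_i\big)+\sum_jH\big(\boldsymbol y_i(j)\mid\tilde{\boldsymbol y}_i(j)\big).$$

A term of the first sum equals $I(Q_j(W);V\mid U=u)$, for the type of $i$, at $u=\boldsymbol r_j\cdot\boldsymbol o$. As functions of $u$, these quantities are bounded by $\ln N$. They are also uniformly equicontinuous over all quantizers, because $\sigma'>0$ makes the conditional interval probabilities uniformly Lipschitz in $u$. By the choice of centers, their average over the indices of type $\Gamma_t$ is $I(Q_j,\Gamma_t)+o(1)$, uniformly in $\boldsymbol r_j$ and $Q_j$.

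For the second sum, take $i$ uniformly at random. The distribution function of $\boldsymbol r_j\cdot\boldsymbol z_i$ is within $o(1)$ of $\Phi$, and $\sqrt d/\|\boldsymbol z_i\|\to1$ in probability. Hence $\boldsymbol y_i(j)\ne\tilde{\boldsymbol y}_i(j)$ with probability $o(1)$, uniformly in the row and thresholds. By Fano's inequality and concavity, each term of the second sum has average $o(1)$ over $i$. For every fixed model, therefore,
$$\sum_iI(\boldsymbol y_i;\boldsymbol v_i)\le nk(\bar J+o(1)).\tag{7}$$

**Step 2: choosing the model from the data.** There are at most $2^B$ model strings, where $1\le B=o(n)$. For each string $m$, let $\boldsymbol y_i^m$ be the code it assigns to $\boldsymbol x_i$, and put
$$\ell_i^m=\ln\frac{\mathbb P(\boldsymbol y_i^m\mid\boldsymbol v_i)}{\mathbb P(\boldsymbol y_i^m)}.$$
For fixed $m$, these variables are independent over $i$, with means $I(\boldsymbol y_i^m;\boldsymbol v_i)$. They satisfy $\mathbb Ee^{\ell_i^m}\le N^k$ and $\mathbb Ee^{-\ell_i^m}\le1$, so their subexponential norms are $O(k)$.

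Bernstein's inequality [18] bounds the probability that their centered sum exceeds $u$ by $2\exp(-\Omega(\min\{u^2/(nk^2),u/k\}))$. A union bound then gives
$$\mathbb E\max_m\sum_i(\ell_i^m-\mathbb E\ell_i^m)=O\big(k(\sqrt{nB}+B)\big)=o(nk).\tag{8}$$

Let $Y$ be the collection of stored codes and $\boldsymbol v=(\boldsymbol v_i)_i$. We have
$$\mathbb P(\mathsf M=m,Y=y\mid\boldsymbol v)\le\prod_i\mathbb P(\boldsymbol y_i^m=y_i\mid\boldsymbol v_i).$$
Mutual information is at most the expected log-likelihood ratio against any fixed reference law of total mass at most one. Using the reference $2^{-B}\prod_i\mathbb P(\boldsymbol y_i^m=y_i)$, and then (7) and (8), we obtain
$$I(\mathsf M,Y;\boldsymbol v)\le B\ln2+\mathbb E\sum_i\ell_i^{\mathsf M}\le nk(\bar J+o(1)).$$
The side string adds $o(n\log n)$. Since the $\boldsymbol v_i$ are independent of one another and of $\omega$,
$$\frac1n\sum_iI(\mathsf M,Y,\mathsf S,\omega;\boldsymbol v_i)\le k(\bar J+o(1))+o(\log n).\tag{9}$$

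**Step 3: the information that a shortlist requires.** Replace $\boldsymbol v_i$ by an independent copy when forming the query. The query is then independent of the index, and its law depends only on the center of $i$. Each list has $O(\mathcal T)$ elements, so the average probability that $i$ is listed drops to
$$O(pd^2\mathcal T/n)=n^{l-1+o(1)}.$$
By data processing and convexity of relative entropy, the left side of (9) is at least
$$(1-\delta-o(1))(1-l-o(1))\ln n-\ln2.$$
This proves the lemma. ∎

It remains to choose the types. The payoff $I(Q,\Gamma)$ is continuous on a product of compact spaces. By the minimax theorem, some distribution $\mu$ on $\mathcal C$ satisfies $\max_Q\mathbb E_{\Gamma\sim\mu}I(Q,\Gamma)=J_N$.

Positive definite types with $s>\cos\alpha$ and $ab<\cos\Delta$ are dense in $\mathcal C$. Indeed, if $s=1$, then $a=b$ and $a^2<1$, so we may first lower $s$ slightly. Once $s<1$, multiplying $a$ and $b$ by a number slightly below $1$ makes the Gram matrix positive definite. It also makes $ab<\cos\Delta$, since $\cos\Delta>0$. We may then raise $s$ slightly.

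For any $\epsilon>0$, we can therefore approximate $\mu$ by the uniform distribution on a finite list of such types, with repetitions allowed, so that $\bar J\le J_N+\epsilon$.

By (6), with probability $1-o(1)$ the point $\boldsymbol x_i$ is within angle $\alpha$ of $\boldsymbol q_i$, and no other point is within angle $\Delta$. Any solution of Problem 1 thus satisfies the hypothesis of Lemma 6. Letting $\epsilon\to0$ proves part 2. ∎

### Proof of Lemma 3

A single threshold at $t$ has $\mathcal V=\psi(t)$. For the quantizer with threshold $\tau$, identity (5) gives
$$h_Q'(\lambda)=\frac1\lambda\,\mathbb E\,\psi\!\left(\frac{\tau-\sqrt{1-\lambda^2}\,G}{\lambda}\right),\qquad 0<\lambda<1.\tag{10}$$

The quantity $1+(\ln\Phi)''(t)$ is the variance of a standard normal variable conditioned to lie below $t$, so it is positive. Hence
$$(\ln\psi)''(t)=-2-(\ln\Phi)''(t)-(\ln\Phi)''(-t)<0.$$
As a function of $\tau$, (10) is thus a convolution of even log-concave functions, and is largest at $\tau=0$. By (1), $\operatorname{sgn}$ is optimal.

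For $\tau=0$, (10) tends to $2/\pi$ as $\lambda\to1$. A change of variable gives
$$h'(\lambda)=\frac1{\sqrt{2\pi(1-\lambda^2)}}\int_{\mathbb R}\psi(t)\exp\!\left(-\frac{\lambda^2t^2}{2(1-\lambda^2)}\right)dt,$$
which tends to $\gamma$ as $\lambda\to0$.

For the lower bound on $J_2$, recall that $I(\operatorname{sgn},\Gamma)=\mathrm{KL}(P_\Gamma\|P_{\Gamma^\circ})$. The event $\operatorname{sgn}W\ne\operatorname{sgn}V$ has probability $\arccos(s)/\pi\le\alpha/\pi$ under $\Gamma$, and $\arccos(ab)/\pi\ge\Delta/\pi$ under $\Gamma^\circ$. The relative entropy between Bernoulli laws with means $u\le u'$ is at least $(u'-u)^2/(2u')$. Data processing gives the claim.

For the upper bound, take $a=b=\sqrt{\cos\Delta}$ and $s=\cos\alpha$. Then $\sigma\le\Delta$ and $\sigma'=\sigma\sqrt{1-\rho_0^2}$, where
$$0<\rho_0=1-\frac{\sin^2(\alpha/2)}{\sin^2(\Delta/2)}\le2\Big(1-\frac\alpha\Delta\Big).$$
So $h(\sigma)-h(\sigma')\le(\max h')\,\Delta\rho_0^2$. ∎

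### Proof of Corollary 1

The estimates of $J^\pm$ follow from Lemma 3 and the inequalities $1-1/c\le\rho\le2(1-1/c)$.

*Upper bound.* Fix $0<J<J^-$. By compactness and the continuity of (1), there is $\zeta>0$ with $\Delta/c+\zeta<\Delta$ such that $I(\operatorname{sgn},\Gamma)\ge J$ on $\mathcal C(\theta/c+\zeta,\theta)$ for all $\theta\in[\Delta,\pi]$.

Run the algorithms with radii $(\theta/c+\zeta,\theta)$ for each of the finitely many values $\theta=\Delta,\Delta+\zeta,\dots$ not exceeding $\pi$. All runs use the same codes, and each has its own side string. Return the union of their lists, together with one arbitrary point.

Let $\theta_1$ be the angle to the nearest neighbor. We apply Proposition 1.

- If $c\theta_1\le\Delta$, weak separability ensures that the first run lists the nearest neighbor with probability $1-o(1)$.
- If $\Delta<c\theta_1<\pi$, some run has $\theta\le c\theta_1<\theta+\zeta$. With probability $1-o(1)$ it lists a point within angle $\theta\le c\theta_1$.
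- If $c\theta_1\ge\pi$, every point is an acceptable answer.

Taking $J$ close to $J^-$ and $\xi$ small gives the stated length.

*Lower bound.* Take $\Delta_1$ slightly above $\Delta$ and $\rho_1$ slightly above $\rho$. Use the database of Lemma 6 with the single type
$$a=b=\cos\Delta_1,\qquad s=a^2+\rho_1(1-a^2).$$

With probability $1-o(1)$, distinct points have inner product at most $\cos^2\Delta_1+o(1)$. If $m$ of them lie in a cap of radius $\Delta$, the squared norm of their sum gives
$$m^2\cos^2\Delta\le m+m^2(\cos^2\Delta_1+o(1)).$$
Thus $m=O(1)$, and the database is weakly separable.

By (6), the squared Euclidean distance from $\boldsymbol q_i$ to $\boldsymbol x_i$ is $2(1-\rho_1)\sin^2\Delta_1+o(1)$. To every other point it is at least $2\sin^2\Delta_1-o(1)$. The ratio of distances exceeds $c$, and by convexity of $\arcsin$ so does the ratio of angles. Hence $\boldsymbol x_i$ is the only acceptable answer.

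Apply Lemmas 6 and 3, and let $\Delta_1\downarrow\Delta$ and $\rho_1\downarrow\rho$. ∎

### Proof of Proposition 2

The formula for $J^+$ follows from $h'(0)=\gamma$.

Put $\alpha=\Delta/c$, take a minimizing type for $J_2$, and let $\beta=\sqrt{1-b^2}$. Geometrically, $\sigma$ and $\beta$ are the distances of $\boldsymbol x$ and $\boldsymbol q$ from the line through $\boldsymbol o$, and $\sigma'$ is the distance of $\boldsymbol x$ from the span of $\boldsymbol o$ and $\boldsymbol q$. So $\sigma'\le\alpha$ and $\beta\le\sigma+\alpha$.

Lemma 3 gives $\sigma-\sigma'=O(\Delta)$, so all three lengths are $O(\Delta)$. Also $|a-b|\le\alpha$, so $a$ and $b$ have the same sign. Consequently
$$J_2=(\gamma+o(1))(\sigma-\sigma'),\qquad ab=1-\tfrac12(\sigma^2+\beta^2)+O(\Delta^4).$$

Measure the three lengths in units of $\Delta$ and pass to a convergent subsequence. By (1) and the definition of $\mathcal C$, the limit satisfies
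$$\sigma^2+\beta^2\ge1,\qquad 2\beta\sqrt{\sigma^2-\sigma'^2}\ge\sigma^2+\beta^2-c^{-2}.$$
Scaling all three lengths down until $\sigma^2+\beta^2=1$ preserves the second constraint and does not increase $\sigma-\sigma'$. We may then increase $\sigma'$ until that constraint is tight. With $g=(1-c^{-2})/2$ and $u=\beta^2$, it follows that $\liminf J_2/(\gamma\Delta)$ is at least the minimum of
$$f(u)=\sqrt{1-u}-\sqrt{1-u-g^2/u}\qquad\text{on }\{u:\ u(1-u)\ge g^2\}.$$

The derivative of $f$ tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint, so the minimum is interior. Every interior value is attained in the limit by the types $b=\sqrt{1-u\Delta^2}$, $a=(\cos\Delta)/b$, $s=\cos\alpha$. Hence $J_2/(\gamma\Delta)\to\min f$.

Put $t=g^2/u^2$. The equation $f'(u)=0$ reads $\sigma'=(1-t)\sigma$, so $t\in(0,1)$. Together with $\sigma^2-\sigma'^2=tu$ and $\sigma^2+u=1$, it gives
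$$\sigma^2=\frac1{3-t},\qquad g=\frac{\sqrt t\,(2-t)}{3-t},\qquad f=\frac t{\sqrt{3-t}}.$$
The expression for $g$ increases from $0$ to $1/2$ on $(0,1)$, since its logarithmic derivative has the sign of $(1-t)(6-t)$. So $t$ is unique, and the formula for $J_2$ follows.

Finally, apply this formula at each scale $\theta\in[\Delta,\sqrt\Delta]$, and the lower bound of Lemma 3 at each $\theta>\sqrt\Delta$. Together they give $J^-\sim J_2(\Delta/c,\Delta)$. ∎
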